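# Limits of inference on spatio-temporal covariation from the margins of replicated point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the intensity of a doubly stochastic point process factorizes into temporal and spatial parts, the likelihood does not depend on which time goes with which location. This paper derives lower bounds for all procedures that ignore this pairing. We study confidence intervals for a bounded between-replication cross-moment that remain valid if the factorization fails. At every nondegenerate parameter value of the log-linear model of Gervini (2019) with bounded functional parameters, their length is at least $n^{-1/8-o(1)}$. With one temporal and one spatial component, this exponent is attained for suitable cross-moments if the components are Lipschitz, and no polynomial rate is possible if they are two-valued. The factorization itself is identifiable without the pairing, whatever the distribution of the intensity. For total rates in a fixed interval $[a,b]$ with $a>0$, we find the optimal length over all factorized processes, which is subpolynomial, with the exact constant in the exponent. For total rates in $[\lambda,2\lambda]$, the number of replications needed to test the factorization is exponential in $\lambda$.

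## 1 Introduction

Many event records come as replications of a spatio-temporal point pattern. The trips that leave a bike sharing station are an example: each day is a replication, and each trip has a starting time and a destination. Times and destinations can be related in two ways. Between days, those with many early trips may also be those with many trips downtown. Within a day, the early trips may be the ones that go downtown.

Gervini (2019; see also Gervini, 2022) proposed a model for the first kind of dependence. The daily intensity is a product of a scale factor, a temporal process and a spatial process, whose logarithms have correlated normal scores. The cross-covariances of the scores are estimated by penalized likelihood, and the estimators are root-$n$ consistent and asymptotically normal. The product form excludes the second kind of dependence. It also makes the likelihood invariant under shuffling the destinations among the trips of a day. The estimators, their standard errors, the predicted scores and the cross-validation criterion therefore depend only on the list of times and the list of locations of each day. We ask how far inference from these two lists can be extended beyond the factorization.

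Unpaired lists are known as broken samples (DeGroot and Goel, 1980). Detection of dependence from a single one was studied by Bai and Hsing (2005) and Jiao et al. (2025). For many independent batches, Beier et al. (2024) show that the joint density can be recovered, and Bi et al. (2026) obtain convergence rates that are uniform in the batch size. These papers have one joint distribution common to all batches, so there is no between-batch dependence to disentangle.

In ecological inference the distribution does vary between units (Wakefield, 2004), and the factorization corresponds to the neighborhood model of Freedman et al. (1991). Point identification there rests on restrictions on that variation (McCartan and Kuriwaki, 2025). Graham (2008) separates within-group from between-group effects by comparing groups of different sizes, under an exclusion restriction. Here the total rate may depend on the shape of the intensity in any way. Separability tests for point processes, such as those of Schoenberg (2004), use the pairing.

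We consider a bounded cross-moment that has root-$n$ confidence intervals if the factorization is assumed, and also if the pairing is used. With neither, we show that the length is at least $n^{-1/8-o(1)}$ even when the data follow the log-linear model exactly, provided its functions are bounded and the cross-moment is nondegenerate. The exponent $1/8$ is attained, for suitable cross-moments, in every such model with one Lipschitz component in each domain. This uses the curvature of the log-linear family. Over all factorized processes the rate is subpolynomial, even with total rates confined to an interval. Moreover, in contrast with the case of a common joint distribution, large counts make the factorization exponentially harder to check.

Section 2 describes the model, and Section 3 the parameter and its estimators. The main results are stated in Section 4. Section 5 gives an example in which the sign of the cross-correlation is not identifiable, and Section 6 returns to the bike data. All proofs are in the Supplementary Material that follows it.

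## 2 Doubly stochastic model and its margins

Let $B_t=[0,1]$ and $B_s=[0,1]^2$. Given a random intensity $\Lambda$, let $X$ be a Poisson process on $B_t\times B_s$, with $N$ points. We assume only that the total rate $L=\iint\Lambda$ satisfies $0<L<\infty$. Write
$$
P=\Lambda/L,\qquad p(t)=\int P(t,s)\,ds,\qquad q(s)=\int P(t,s)\,dt,\qquad \delta=P-p\otimes q .
$$
Let $\mathcal C$ be the class of all distributions $\pi$ of such intensities. Let $\mathcal S$ be the subclass of factorized ones, for which $\delta=0$ almost surely. For $0<a<b$, the subclasses with $a\le L\le b$ are denoted by $\mathcal C_{a,b}$ and $\mathcal S_{a,b}$.

The *margins* $Y$ of $X$ are the list of times $t_1,\dots,t_N$ and the list of locations $s_1,\dots,s_N$, put in independent uniformly random orders.

The log-linear model of Gervini (2019) is
$$
\log\Lambda(t,s)=\tau+Z+\mu(t)+U^T\phi(t)+\nu(s)+V^T\psi(s). \tag{1}
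$$
Here $\phi$ and $\psi$ are finite vectors of orthonormal functions, all the functions integrate to zero, and $(Z,U,V)$ is normal with mean zero and covariance matrix $\Sigma$. This model is contained in $\mathcal S$, with $p=p_U$ and $q=q_V$, where
$$
p_u\propto e^{\mu+u^T\phi},\qquad q_v\propto e^{\nu+v^T\psi}.
$$
For any $\pi\in\mathcal S$ the density of a pattern with $m$ points is $E\{e^{-L}L^m\prod_jp(t_j)\prod_jq(s_j)\}/m!$, which is a function of the margins.

## 3 Parameter estimation

### 3.1 The between-replication cross-moment

The scores in (1) have no meaning for a general intensity, so we measure covariation through bounded features. Fix functions $f$ on $B_t$ and $g$ on $B_s$, scaled so that $|f|,|g|\le1$, and let
$$
F=\int fp,\qquad G=\int gq,\qquad \Delta=\iint f(t)g(s)\,\delta(t,s)\,dt\,ds .
$$
For instance, $F$ may be a day's expected proportion of morning trips and $G$ its expected proportion of downtown trips. The variable $\Delta$ is the within-day covariance of $f$ and $g$, and $|\Delta|\le 1$. Writing $E(\cdot\,;A)$ for expectation over an event $A$, our parameter is
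$$
\gamma(\pi)=E(FG;\,N\ge2).
$$
The other ingredients of $\operatorname{cov}(F,G\mid N\ge2)$ have root-$n$ estimators based on $Y$ for every $\pi$, so $\gamma$ carries the whole difficulty.

Let $\bar f$ and $\bar g$ be the averages of $f$ and $g$ over the points of one replication, and let $T=\bar f\bar g\,1\{N\ge2\}$. Since $E(\bar f\bar g\mid\Lambda,N)=FG+\Delta/N$,
$$
E_\pi T=\gamma(\pi)+\beta(\pi),\qquad \beta(\pi)=E(\Delta/N;\,N\ge2). \tag{2}
$$
So $T$ is unbiased on $\mathcal S$. If the true pairs $(t_j,s_j)$ are used, then
$$
T^*=\frac{1\{N\ge2\}}{N(N-1)}\sum_{i\ne j}f(t_i)g(s_j)
$$
is unbiased on all of $\mathcal C$. Both statistics are bounded, so in both situations $n$ replications give intervals of length $O(n^{-1/2})$.

### 3.2 Confidence intervals

Let $Y_1,\dots,Y_n$ be independent copies of $Y$. As in Low (1997), we ask for intervals that are valid on a large class $\mathcal B$ and short on a subclass $\mathcal A$. Define $\omega_n(\mathcal A,\mathcal B)$ as the infimum of the numbers $\omega$ for which some interval $I=I(Y_1,\dots,Y_n)$ satisfies
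$$
\inf_{\pi\in\mathcal B}\Pr\nolimits_\pi\{\gamma(\pi)\in I\}\ge.95,\qquad \inf_{\pi\in\mathcal A}\Pr\nolimits_\pi(|I|\le\omega)\ge.95 .
$$
When $\mathcal A=\{\pi\}$ we write $\omega_n(\pi,\mathcal B)$. The interval may then be tailored to $\pi$, so lower bounds hold even if all the parameters of (1) are supplied in advance.

## 4 Asymptotics

Our first result says that no other Cox process has exactly the same margins as a factorized one.

**Theorem 1.** *For $\pi\in\mathcal C$, the distribution of $Y$ determines $E(Le^{-L}\Delta^2)$ for all $f$ and $g$. If $\pi_0\in\mathcal S$ and $\pi_1\in\mathcal C$ give the same distribution of $Y$, then $\pi_1=\pi_0$.*

Model (1) is thus identifiable from its margins within the class of all Cox processes. The remaining theorems measure the stability of this identification. They use the following assumptions.

**A1** The distribution $\pi$ follows (1), the functions $\mu,\nu,\phi,\psi$ are bounded, and $\Sigma$ is positive definite.

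**A2** Neither $F$ nor $G$ is almost surely constant under $\pi$.

**A3** There is exactly one temporal component and one spatial component.

**A4** Neither $f$ nor $g$ is almost everywhere constant.

**Theorem 2.** *Under A1 and A2, for every $\eta>0$ and all large $n$,*
$$
\omega_n(\pi,\mathcal C)\ge n^{-1/8-\eta}.
$$

The alternatives behind this bound are close to the model. They arise from $\pi$ by multiplying the intensities and the density of the scores by factors $1+O(n^{-1/8})$. The same construction gives the bound $n^{-1/8-\eta}$ for each entry of $\operatorname{cov}(U,V)$, if the scores are extended to these alternatives as $\int\phi\log p$ and $\int\psi\log q$.

The idea is that a within-day interaction of size $\epsilon$ can be hidden up to an error of order $\epsilon^4$, apart from a factor $n^{o(1)}$. Cancellations of a similar kind produce the exponent $1/8$ in overfitted normal mixtures (Ho and Nguyen, 2016). Whether the fourth-order term can be hidden too depends on the components.

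**Theorem 3.** *Assume A1 and A3.*

*(a) If $\phi$ and $\psi$ are Lipschitz, there are infinite-dimensional linear spaces $\mathcal F$ and $\mathcal G$ of bounded functions, determined by $(\mu,\phi)$ and $(\nu,\psi)$, such that for all nonzero $f\in\mathcal F$ and $g\in\mathcal G$, A2 holds and*
$$
\omega_n(\pi,\mathcal C)=n^{-1/8+o(1)}.
$$

*(b) If $\phi$ and $\psi$ each take two values and A2 holds, then $\omega_n(\pi,\mathcal C)\ge n^{-o(1)}$.*

For example, if $\mu=0$ and $\phi$ is linear, $\mathcal F$ consists of the trigonometric polynomials of period one that vanish at zero. The interval in (a) uses the functional parameters, but not $\tau$ or $\Sigma$. We do not determine the exact rate for arbitrary $f$ and $g$, or for several components; in those cases Theorem 2 is only a lower bound.

Next we ask for intervals that are short at all factorized processes. Let
$$
\varrho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
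$$

**Theorem 4.** *Under A4, for fixed $0<a<b$,*
$$
\omega_n(\mathcal S_{a,b},\mathcal C_{a,b})=\exp\Big\{-\Big(\frac{\log\varrho}{2}+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.
$$

Finally we let the counts grow. Let $n(\lambda,\epsilon)$ be the smallest $n$ for which some test based on $Y_1,\dots,Y_n$ distinguishes $\mathcal S_{\lambda,2\lambda}$ from $\{\pi\in\mathcal C_{\lambda,2\lambda}:E\Delta^2\ge\epsilon\}$, with worst-case error probabilities that sum to at most $1/2$.

**Theorem 5.** *Under A4 there are constants $\epsilon_0>0$ and $C$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$,*
$$
e^{\lambda/2}/\lambda\le n(\lambda,\epsilon)\le e^{C\lambda}.
$$
*The lower bound holds for all $\lambda\ge4$, and the upper bound for all large $\lambda$.*

With the pairing, four points give a bounded unbiased estimator of $\Delta^2$, so $O(\epsilon^{-2})$ replications suffice for every $\lambda\ge4$.

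## 5 Example: opposite cross-correlations

Theorem 1 depends on one of the two processes being factorized. Otherwise even the sign of the cross-correlation can be lost.

Take $f(t)=\cos\pi t$ and $g(s)=\cos\pi s^{(1)}$, where $s=(s^{(1)},s^{(2)})$. Let $\theta$ have density proportional to $e^{\cos\theta}$ on $[0,2\pi]$. For $\lambda\ge5$ and $0<\eta\le1$, define the positive intensities
$$
\Lambda_\pm(t,s)=\lambda+\cos\theta+\eta\sin\theta\,\{f(t)\pm g(s)\}\mp\eta^2\cos\theta\,f(t)g(s).
$$

**Proposition 1.** *The processes with intensities $\Lambda_+$ and $\Lambda_-$ give the same distribution of $Y$. The correlation of $F$ and $G$ is $+1$ for the first and $-1$ for the second.*

As $\eta\to0$ the between-day variation of $p$ and $q$ is of order $\eta$, while $\delta$ is only of order $\eta^2$. The identity behind the example is a case of the mean value theorem of Ásgeirsson (1937).

## 6 Application: bike sharing data

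Gervini (2019) reports a correlation of $.90$ between the leading temporal and spatial scores at one Chicago station, based on 244 days. Our results do not contradict the asymptotics of that paper, which assume (1), nor do they show that this estimate is wrong. They show that root-$n$ precision rests on an assumption that the fitted likelihood is poorly equipped to check. For a station with between 30 and 60 expected trips a day, the test in Theorem 5 would need more than $10^5$ days.

For these data the pairing is on record, so the remedy is simple. The average of $T^*$ estimates $\gamma$ without the factorization, and the average of $T-T^*$ estimates the bias $\beta$, both at the root-$n$ rate. When only the two lists are released, the lower bounds apply to every analysis.

## Supplementary Material: proofs

We write $(m)_j=m(m-1)\cdots(m-j+1)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$, $k$ or $\epsilon$, and may change between occurrences. The $j$th derivative at zero of $x\mapsto(p+x\alpha)^{\otimes m}$ is written $\partial_\alpha^jp^{\otimes m}$. Bars over $S$ and $T$ denote averages over the replications.

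### S1 Preliminary lemmas

For bounded vector functions $\mathbf f$ and $\mathbf g$, put $x=\int\mathbf fp$, $y=\int\mathbf gq$ and $D=\iint\mathbf f\mathbf g^T\delta$. For a polynomial $\Phi(x)$, let $\hat\Phi$ be the statistic obtained by replacing each monomial $x_{i_1}\cdots x_{i_r}$ by $\mathbf f_{i_1}(t_1)\cdots\mathbf f_{i_r}(t_r)$. Define $\hat\Psi$ from a polynomial $\Psi(y)$ and the locations in the same way.

**Lemma 1.** *Condition on $\Lambda$ and on $N=m$.*

*(a) If $\delta=\kappa\,\alpha\otimes\alpha'$, the two lists have density*
$$
\sum_{j=0}^m\frac{\kappa^j}{j!\,(m)_j}\,\partial^j_\alpha p^{\otimes m}\otimes\partial^j_{\alpha'}q^{\otimes m}.
$$

*(b) If $\Phi$ and $\Psi$ have degree at most $m$, the mean of $\hat\Phi\hat\Psi$ is*
$$
\langle\Phi,\Psi\rangle_m=\sum_{j=0}^m\frac{(\nabla_x^TD\nabla_y)^j}{j!\,(m)_j}\,\Phi(x)\Psi(y).
$$

*Proof.* As for any broken sample, the density is $m!^{-1}\sum_\sigma\prod_iP(t_i,s_{\sigma(i)})$, summed over permutations. Substitute $P=p\otimes q+\delta$ and expand. A uniform permutation contains a given partial matching $M$ with probability $1/(m)_{|M|}$, so the density is
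$$
\sum_M\frac1{(m)_{|M|}}\prod_{(i,j)\in M}\delta(t_i,s_j)\prod_{i\text{ unmatched}}p(t_i)\prod_{j\text{ unmatched}}q(s_j).
$$
There are $j!$ matchings between two sets of size $j$, and $\partial_\alpha^j$ counts each set $j!$ times. This gives (a).

For (b), integrate against a pair of monomials. Both margins of $\delta$ vanish, so only matchings between indices used by the monomials contribute. The operator $(\nabla_x^TD\nabla_y)^j$ produces each such matching of size $j$ exactly $j!$ times. ∎

In particular, for $m\ge2$,
$$
(m)_2\,E\{f(t_1)f(t_2)g(s_1)g(s_2)\mid\Lambda,N=m\}=\Xi(m), \tag{3}
$$
where
$$
\Xi(m)=m(m-1)F^2G^2+4(m-1)FG\Delta+2\Delta^2 .
$$
The first unobservable value is $\Xi(1)=2\Delta^2$. We will extrapolate to it by the devices used for unseen species by Good and Toulmin (1956) and Wu and Yang (2019).

**Lemma 2.** *Let $k\ge1$.*

*(a) There is a continuous kernel $J_k$ such that $\int_a^bJ_k(l,l')Q(l)\,dl=Q(l')$ for all polynomials $Q$ of degree at most $k$, and $|J_k|\le(k+1)^2\varrho^k/(b-a)$ on $[a,b]\times[0,a]$.*

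*(b) If $|c_m|\le2^m$ for $0\le m\le k$, there is a continuous $w$ on $[1,2]$ with $|w|\le C^k$ and $\int_1^2w(L)e^{-L}L^m\,dL=c_m$ for these $m$.*

*(c) There is a polynomial $Q(l)=\sum_{i=0}^kc_il^i$ with $c_0=1$, $|c_i|\le2^ka^{-i}$, and $|Q|\le2\varrho^{-k}$ on $[a,b]$.*

*Proof.* The Legendre polynomial of degree $i$ is bounded in absolute value by one on $[-1,1]$, and by $(|z|+\sqrt{z^2-1})^i$ at real $z$ outside it (Szegő, 1975). Let $\ell_i$ be the orthonormal versions on $[a,b]$. Then $J_k(l,l')=\sum_{i\le k}\ell_i(l)\ell_i(l')$ gives (a).

For (b), take $[a,b]=[1,2]$, let $\mathsf c$ be the linear functional $L^m\mapsto c_m$, and put $w=e^L\sum_{i\le k}\mathsf c(\ell_i)\ell_i$. The zeros of $\ell_i$ are positive, so its coefficients alternate in sign and $|\mathsf c(\ell_i)|\le|\ell_i(-2)|\le C^i$.

For (c), take the Chebyshev polynomial of degree $k$ for $[a,b]$, divided by its value at zero. That value has modulus at least $\varrho^k/2$. The zeros lie in $[a,b]$, so $|c_i|\le\binom kia^{-i}$. ∎

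Let $H^2(\pi_0,\pi_1)=\int(\sqrt{d_1}-\sqrt{d_0})^2$, where $d_i$ is the density of $Y$ under $\pi_i$.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal S\cap\mathcal B$.*

*(a) Let $\pi_0\in\mathcal A$ and $\pi_1\in\mathcal B$, possibly depending on $n$, satisfy $nH^2(\pi_0,\pi_1)\to0$. Then $\omega_n(\mathcal A,\mathcal B)\ge|\beta(\pi_1)|-n^{-1/2}$ for large $n$.*

*(b) If a statistic $\hat\beta$ satisfies $\Pr_\pi\{|\beta(\pi)|\le\hat\beta\}\ge.97$ on $\mathcal B$, then $\bar T\pm(\hat\beta+10n^{-1/2})$ has coverage at least $.95$ on $\mathcal B$.*

*Proof.* In (a), the total variation distance between the two samples is at most $\sqrt nH\to0$. With positive probability under $\pi_0$, an interval as in Section 3.2 therefore contains both values of $\gamma$ and has length at most $\omega$. Now use (2), $\beta(\pi_0)=0$ and $|E_{\pi_1}T-E_{\pi_0}T|\le2H$. Part (b) follows from (2) and Chebyshev's inequality. ∎

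### S2 Proof of Theorem 1

By (3), the distribution of $Y$ determines $a_m=E\{e^{-L}L^m\Xi(m)\}$ for $m\ge2$. For $|z|<1$, Fubini's theorem gives
$$
\sum_{i\ge0}a_{i+1}\frac{z^i}{i!}=E\big[Le^{-L}e^{zL}\{(z^2L^2+2zL)F^2G^2+4zLFG\Delta+2\Delta^2\}\big].
$$
The right side is analytic for $\operatorname{Re}z<1$. For real $z\le0$ its integrand is bounded by an absolute constant, and it tends to zero as $z\to-\infty$ because $L>0$.

If two distributions give the same law of $Y$, their functions differ by a constant near zero, and hence on $(-\infty,1)$. Letting $z\to-\infty$ shows that the constant is zero. So they have the same $a_1=2E(Le^{-L}\Delta^2)$.

If $\pi_0\in\mathcal S$, it follows that $\Delta=0$ almost surely under $\pi_1$. Letting $f$ and $g$ range over indicators of rational intervals and rectangles gives $\pi_1\in\mathcal S$. On $\mathcal S$, pairing the two lists in their given order produces a copy of $X$, so the two Cox processes have the same law. The generating functional of a Cox process gives the Laplace functional of its intensity measure, so $\pi_1=\pi_0$. ∎

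### S3 Proof of Theorem 2

We may assume $\eta<1/4$. Put $\epsilon=n^{-1/8-\eta/2}$ and $k=\lceil2\log n/\log\log n\rceil$, so that $C^k=n^{o(1)}$ and $k!=n^{2+o(1)}$.

*Construction.* The variables $F$ and $G$ are smooth functions of $u$ and $v$. By A2 there are coordinates $u_i$ and $v_j$, and a compact box $K$ of values $(u,v)$ with nonempty interior, such that $\dot F\dot G\neq0$ on $K$. Dots, the operators $\partial_u,\partial_v$, and subscripts on $\chi$ and $\chi^2$ will denote derivatives in these two coordinates. Let $\chi\ge0$ be a smooth nonzero function supported in the interior of $K$. By A1, the ratios $\dot p/p$, $\ddot p/p$, $\dot q/q$ and $\ddot q/q$ are bounded.

Let $A_m=\int_1^2e^{-L}L^m\,dL$. By Lemma 2(b), choose $w_1,w_2,w_3$ bounded by $C^k$ whose integrals against $e^{-L}L^m$, for $m\le k$, are
$$
A_m/m,\qquad A_m/(m)_2,\qquad A_m/(m-1).
$$
The first value is replaced by zero for $m=0$, and the other two for $m\le1$. Define
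$$
\zeta_0=-\tfrac23\{\epsilon w_1\chi_{uv}+\epsilon^2w_2(\chi^2)_{uuvv}\},
$$
$$
\zeta_1=\tfrac23\epsilon^2w_2(\chi^2)_{vv},\qquad
\zeta_2=\tfrac23\epsilon^2w_2(\chi^2)_{uu},\qquad
\zeta_3=-\tfrac23\epsilon^2w_3\chi^2 .
$$
Let $\xi$ be an independent variable equal to $1$ with probability $8/9$ and to $-2$ otherwise. Then $E\xi=2/3$, $E\xi^2=4/3$ and $E\xi^3=0$.

Since $\Sigma$ is positive definite, $(L,U,V)$ has a continuous positive density. So for a fixed $c_*>0$ its distribution is the sum of a nonnegative remainder and three copies of the measure $c_*\,dL\,du\,dv$ on $[1,2]\times K$. Define $\pi_1$ by keeping $\Lambda=LP$ and changing these copies as follows.

1. On the first, use $P=p_u\otimes q_v+\epsilon\xi\chi\,\dot p\otimes\dot q$.
2. On the second, use $P=p_u\otimes q_v+\zeta_1\ddot p\otimes q_v+\zeta_2\,p_u\otimes\ddot q+\zeta_3\,\ddot p\otimes\ddot q$.
3. On the third, keep $P=p_u\otimes q_v$ and multiply the measure by $1+\zeta_0$.

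Each $P$ integrates to one, and $\int\zeta_0\,du\,dv=0$. Since $C^k\epsilon\to0$, all densities are positive for large $n$. Thus $\pi_1\in\mathcal C$.

*Distance.* Fix $m\le k$ and write
$$
\Pi=p_u^{\otimes m}\otimes q_v^{\otimes m},\qquad \Pi^{10}=\partial_{\ddot p}\Pi,\qquad\Pi^{01}=\partial_{\ddot q}\Pi,\qquad\Pi^{11}=\partial_{\ddot p}\partial_{\ddot q}\Pi .
$$
The chain rule gives $\partial^2_{\dot p}p_u^{\otimes m}=\partial_u^2p_u^{\otimes m}-\partial_{\ddot p}p_u^{\otimes m}$, and likewise for $q_v$. Apply Lemma 1(a) and average over $\xi$, which removes the cubic term. On the first copy the conditional density of the lists changes by
$$
\frac{2\epsilon\chi}{3m}\partial_u\partial_v\Pi+\frac{2\epsilon^2\chi^2}{3(m)_2}\big(\partial_u^2\partial_v^2\Pi-\partial_v^2\Pi^{10}-\partial_u^2\Pi^{01}+\Pi^{11}\big)+O(C^k\epsilon^4\Pi). \tag{4}
$$
Terms with a zero denominator are omitted. The remainder bound holds because the term of order $r$ is at most $\binom mr(C\epsilon)^r\Pi$.

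On the second copy, expand the product $\prod_iP(t_i,s_{\sigma(i)})$ and average over $\sigma$. The change is
$$
\zeta_1\Pi^{10}+\zeta_2\Pi^{01}+\frac{\zeta_3}m\Pi^{11}+O(C^k\epsilon^4\Pi), \tag{5}
$$
since the terms of degree two or more are bounded by $C2^m\max_{r\ge1}\zeta_r^2\,\Pi$. On the third copy the change is $\zeta_0\Pi$.

Integrate the three changes against $c_*e^{-L}L^m\,dL\,du\,dv/m!$. In (4), integrate by parts to move the derivatives onto $\chi$ and $\chi^2$. By the choice of the $w_r$, the resulting multiples of $\Pi$ are cancelled by the third copy, and the multiples of $\Pi^{10}$, $\Pi^{01}$ and $\Pi^{11}$ by (5).

The integral of $\Pi$ itself is at most $d_0$, the density of $Y$ under $\pi$. Hence $|d_1-d_0|\le C^k\epsilon^4d_0$ on $\{N\le k\}$. The changed copies have $L\le2$, so
$$
H^2(\pi,\pi_1)\le\int_{N\le k}\frac{(d_1-d_0)^2}{d_0}+\int_{N>k}|d_1-d_0|\le C^k\epsilon^8+\frac{C2^k}{k!}=o(1/n).
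$$

*Separation.* On the three copies, $\Delta$ equals $\epsilon\xi\chi\dot F\dot G$, $O(C^k\epsilon^2)$ and $0$, respectively. Therefore
$$
\beta(\pi_1)=\tfrac23c_*\epsilon\int_K\chi\dot F\dot G\;\sum_{m\ge2}\frac{A_m}{m\,m!}+O(C^k\epsilon^2).
$$
So $|\beta(\pi_1)|\ge c\epsilon$, and Lemma 3(a) proves the theorem. ∎

For the statement about $\operatorname{cov}(U_i,V_j)$, use the same construction with the given $i$ and $j$ and any box $K$. The extended scores are unchanged on the first copy and change by $O(C^k\epsilon^2)$ on the second. The third copy preserves their means and changes their cross-moment by $-\frac23c_*\epsilon\int w_1\int\chi$. Finally,
$$
\int w_1=\sum_{m\ge0}\frac1{m!}\int w_1e^{-L}L^m\,dL\to\sum_{m\ge1}\frac{A_m}{m\,m!}>0 .
$$
The covariance thus changes by at least $c\epsilon$, and the same two-point argument applies.

### S4 Proof of Theorem 3(a)

*Step 1: features whose means lie on a circle.* The function $I(v)=\int e^{\nu+v\psi}$ is entire, of exponential type, and positive on the real line. If it had finitely many zeros, Hadamard's factorization theorem would make it a polynomial times an exponential. Then $v^{-1}\log I(v)$ would have the same limit at $+\infty$ and $-\infty$, whereas these limits are $\max\psi$ and $\min\psi$. The zeros come in conjugate pairs, so infinitely many lie in the upper half-plane.

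For such a zero $z$, let $h=e^{\nu+z\psi}$, so that $\int h=0$. Let $\bar h(s^{(2)})=\int h\,ds^{(1)}$ and
$$
\mathbf w(s)=\Big(\int_0^{s^{(1)}}\{h(r,s^{(2)})-\bar h(s^{(2)})\}\,dr,\ \int_0^{s^{(2)}}\bar h(r)\,dr\Big).
$$
Then $\operatorname{div}\mathbf w=h$, and the normal component of $\mathbf w$ vanishes on the boundary. Integration by parts in each coordinate gives
$$
I(v)=\int e^{(v-z)\psi}h=-(v-z)\int e^{(v-z)\psi}\,\nabla\psi\cdot\mathbf w .
$$
Thus the bounded complex function $g_z=-\nabla\psi\cdot\mathbf w/h$ satisfies $\int g_zq_v=1/(v-z)$.

Let $\mathcal G$ be the real span of the real and imaginary parts of the $g_z$. A nontrivial combination makes $G$ a nonconstant rational function of $V$. So $\mathcal G$ is infinite-dimensional, and $G$ is nondegenerate for nonzero $g\in\mathcal G$. The same construction in one dimension, with $\mathbf w(t)=\int_0^th$, gives functions $f_{z'}$ and the space $\mathcal F$. Hence A2 holds, and Theorem 2 gives the lower bound.

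Identify $\mathbb C$ with $\mathbb R^2$ and put $\mathbf g=1+(z-\bar z)g_z$. Its mean under $q_v$ is $(v-\bar z)/(v-z)$, which has modulus one. Define $\mathbf f$ from $f_{z'}$ in the same way. In the notation of Lemma 1, the polynomials
$$
A=|x|^2-1,\qquad B=|y|^2-1
$$
and the $2\times2$ matrix $D$ all vanish almost surely under $\pi$.

*Step 2: an inequality valid for every intensity.* Put
$$
w=4x^TDy,\qquad \alpha=2D^Tx,\qquad\alpha'=2Dy,\qquad d=\operatorname{tr}DD^T .
$$
These quantities, and $A$ and $B$, are bounded uniformly in $\Lambda$. For $m\ge4$, Lemma 1(b) gives $\langle A^2,1\rangle_m=A^2$ and
$$
\langle A^2,B\rangle_m=A^2B+\frac{2Aw}m+\frac{2|\alpha|^2+4Ad}{(m)_2},
$$
with symmetric formulas for $\langle1,B^2\rangle_m$ and $\langle A,B^2\rangle_m$. It also gives
$$
\begin{aligned}
\langle A^2,B^2\rangle_m={}&A^2B^2+\frac{4ABw}m+\frac{2w^2+4B|\alpha|^2+4A|\alpha'|^2+8ABd}{(m)_2}\\
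&+\frac{8wd+16\,\alpha'^TD\alpha}{(m)_3}+\frac{8d^2+16\operatorname{tr}\{(DD^T)^2\}}{(m)_4}.
\end{aligned}
$$
We have $\operatorname{tr}\{(DD^T)^2\}\ge d^2/2$ and $(m)_3^2\ge(m)_2(m)_4$. With $\Gamma=w^2+d^2$, the inequality $8|rs|\le\frac43r^2+12s^2$ gives
$$
\frac{2w^2}{(m)_2}+\frac{8wd}{(m)_3}+\frac{16d^2}{(m)_4}\ge\frac{2w^2}{3(m)_2}+\frac{4d^2}{(m)_4}\ge\frac\Gamma{2m^4}.
$$
Bounding the other terms, we get, for some constant $C_1$,
$$
\langle A^2,B^2\rangle_m\ge\frac\Gamma{2m^4}-C(A^2+B^2)-2C_1\frac{|\alpha|^2+|\alpha'|^2}{(m)_2}.
$$
Adding $C_1(\langle A^2,B\rangle_m+\langle A,B^2\rangle_m)$ cancels the last term. The sum is at least
$$
\frac\Gamma{2m^4}-C(A^2+B^2)-C\sqrt{(A^2+B^2)\Gamma}\ \ge\ \frac{d^2}{4m^4}-C_2m^4(A^2+B^2)
$$
for some constant $C_2$. Consequently the bounded statistic
$$
1\{N\ge4\}\Big[N^{-4}\big\{\widehat{A^2}\,\widehat{B^2}+C_1(\widehat{A^2}\hat B+\hat A\widehat{B^2})\big\}+C_2(\widehat{A^2}+\widehat{B^2})\Big]
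$$
has conditional mean at least $1\{N\ge4\}d^2/(4N^8)$ given $(\Lambda,N)$. Its mean under $\pi$ is zero.

For $f\in\mathcal F$ and $g\in\mathcal G$, $\Delta$ is a fixed linear combination of the entries of finitely many such matrices $D$. Also,
$$
E(N^{-8};N\ge4\mid L)\ge c\min(L^4,L^{-8}),
$$
as one sees from the event $N=4$ when $L\le1$ and the event $4\le N\le8L$ when $L>1$. Summing the corresponding statistics and rescaling gives a bounded $S$ with $E_\pi S=0$ and
$$
E(S\mid\Lambda)\ge\Delta^4\min(L^4,L^{-8})\quad\text{for every }\Lambda. \tag{6}
$$

*Step 3: the interval.* Let $M=n^\eta\ge8$, with $\eta>0$ small. For $L\le M$ we have $\min(L,1)^4\le M^8\min(L^4,L^{-8})$. For $L>M$, Chebyshev's inequality gives $\Pr(N\ge M/2\mid L)\ge1/2$. By (6) and Jensen's inequality, every distribution in $\mathcal C$ satisfies
$$
|\beta|\le E\{|\Delta|\min(L,1)\}\le M^2(ES)^{1/4}+2\Pr(N\ge M/2).
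$$
Form $\hat\beta$ by replacing $ES$ by $\bar S_++Cn^{-1/2}$, and the probability by its sample frequency plus $Cn^{-1/2}$. For large $C$, Lemma 3(b) applies on $\mathcal C$.

Under $\pi$, $L$ and hence $N$ have all moments, so $\Pr(N\ge M/2)=o(1/n)$. Also $\bar S=O_P(n^{-1/2})$. The length is therefore $O_P(n^{2\eta-1/8})$, and $\eta$ is arbitrary. ∎

### S5 Lower bounds in Theorems 3(b), 4 and 5

The three bounds come from one construction. By A4, choose densities $p^0,p^1$ with different values of $F$, and $q^0,q^1$ with different values of $G$. For $x,y\in[0,1]$ put
$$
p^x=p^0+x\dot p,\quad \dot p=p^1-p^0,\qquad q^y=q^0+y\dot q,\quad\dot q=q^1-q^0 .
$$
Let $\dot F=\int f\dot p$ and $\dot G=\int g\dot q$. Let $h$ be a density supported on $[a,b]$, and $r$ a function with $|r|\le1$.

Define $\pi_1$ by taking $L\sim h$ and $x,y$ uniform, all independent, and
$$
P=p^x\otimes q^y+r(L)\,x(1-x)\,y(1-y)\,\dot p\otimes\dot q .
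$$
This is a density, since the coefficients of the four products $p^i\otimes q^j$ are nonnegative.

Let $\mathsf P_j$ be the Legendre polynomial shifted to $[0,1]$, and set
$$
\kappa_{mj}=\int_0^1\!\!\int_0^1\mathsf P_j(x)\mathsf P_j(y)\,(p^x)^{\otimes m}\otimes(q^y)^{\otimes m}\,dx\,dy .
$$
Then $\|\kappa_{mj}\|_1\le1$, and $\kappa_{mj}=0$ for $j>m$ by orthogonality. Apply Lemma 1(a) and integrate by parts, using Rodrigues' formula $j!\,\mathsf P_j=\partial_x^j(x^2-x)^j$. On $\{N=m\}$ this gives
$$
d_1=\frac1{m!}\sum_{j=0}^m\kappa_{mj}\int\frac{j!}{(m)_j}L^mr(L)^je^{-L}h(L)\,dL .
$$
For $1\le j\le m$ we have $j!L^m/(m)_j=j\int_0^L(L-l)^{j-1}l^{m-j}\,dl$. So the $j$th integral equals
$$
\int_0^bl^{m-j}w_j(l)\,dl,\qquad w_j(l)=j\int_l^b(L-l)^{j-1}r(L)^je^{-L}h(L)\,dL . \tag{7}
$$

Now define $\pi_0$ by $\Lambda=l\,p^x\otimes q^y$, where $(l,x,y)$ has density
$$
h(l)+e^l\sum_{j\ge1}l^{-j}\tilde w_j(l)\,\mathsf P_j(x)\mathsf P_j(y)\quad\text{on }[a,b]\times[0,1]^2, \tag{8}
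$$
with $\tilde w_j$ to be chosen. If the series is absolutely bounded by $h(l)$, then (8) is a probability density and $\pi_0\in\mathcal S_{a,b}$. The density $d_0$ is then given by the formula for $d_1$, with (7) replaced by $\int_a^bl^{m-j}\tilde w_j(l)\,dl$.

*Theorem 4.* Take $h$ uniform, and let
$$
k=\Big\lceil\frac{(1+\eta)\log n}{\log\log n}\Big\rceil,\qquad\epsilon=k^{-2}\varrho^{-k/2},\qquad r(L)=c\epsilon e^L(2L-a-b),
$$
with $c$ such that $|r|\le\epsilon$. Then $w_1=0$ on $[0,a]$, and $|w_j|\le jb^{j-1}\epsilon^j$. Put
$$
\tilde w_j(l)=w_j(l)+\int_0^aJ_k(l,l')w_j(l')\,dl' .
$$
The correction vanishes for $j=1$. By Lemma 2(a) the series in (8) is $O(\epsilon+k^2\varrho^k\epsilon^2)=o(1)$, so $\pi_0$ is well defined for large $n$.

The reproducing property gives $d_0=d_1$ on $\{N\le k\}$. Hence
$$
H^2\le\|d_1-d_0\|_1\le 2b^{k+1}/(k+1)!=o(1/n).
$$
Moreover,
$$
\beta(\pi_1)=\frac{c\epsilon\dot F\dot G}{36(b-a)}\int_a^b(2L-a-b)\sum_{m\ge2}\frac{L^m}{m\,m!}\,dL .
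$$
The integral is positive because the series is strictly increasing in $L$. Lemma 3(a) gives $\omega_n\ge ck^{-2}\varrho^{-k/2}$, and $\eta>0$ is arbitrary.

*Theorem 3(b).* For two-valued $\phi$, the densities $p_u$ fill an open line segment, with a logistic function of $u$ as coordinate. Choose $p^0\ne p^1$ in this segment, and $q^0\ne q^1$ likewise. By A2, $\dot F\dot G\ne0$. Use the preceding pair $\pi_0,\pi_1$ with $[a,b]=[1,2]$.

Under $\pi$, the vector $(L,x,y)$ has a continuous positive density on $[1,2]\times[0,1]^2$, while (8) is at most two. So $\pi\ge c\pi_0$ for a fixed $c>0$, and $\pi+c(\pi_1-\pi_0)$ belongs to $\mathcal C$. Its bias is $c\beta(\pi_1)$, of modulus $n^{-o(1)}$, and its $H^2$ distance from $\pi$ is $o(1/n)$. Apply Lemma 3(a).

*Theorem 5.* Take $[a,b]=[\lambda,2\lambda]$, $r=1/2$, $\tilde w_j=w_j$ and
$$
h(L)=\frac{e^{(L-\lambda)/2}}{2(e^{\lambda/2}-1)} .
$$
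Under $\pi_1$ we have $E\Delta^2=(\dot F\dot G)^2/3600$; call this $\epsilon_0$. Since $L-l\le l$ for $l\ge\lambda$, the series in (8) is absolutely bounded by
$$
h(l)\int_l^{2\lambda}e^{-(L-l)/2}\,\frac1{2\lambda}\sum_{j\ge1}j2^{1-j}\,dL\le\frac{4h(l)}\lambda .
$$
So $\pi_0$ is well defined for $\lambda\ge4$. Only the part of (7) with $l<\lambda$ is unmatched. Using $m!\ge j!(m-j)!$,
$$
\|d_1-d_0\|_1\le\int_0^\lambda e^l\sum_{j\ge1}\frac{w_j(l)}{j!}\,dl
=\int_0^\lambda\!\!\int\tfrac12e^{-(L-l)/2}h(L)\,dL\,dl\le\frac\lambda{2(e^{\lambda/2}-1)} .
$$
A test whose errors sum to at most $1/2$ requires $n\|d_1-d_0\|_1\ge1$, which implies $n\ge e^{\lambda/2}/\lambda$. ∎

### S6 Upper bounds in Theorems 4 and 5

With $Q$ and $c_i$ from Lemma 2(c), let
$$
S=-\tfrac12c_{N-1}\,N!\,(N)_2\,f(t_1)f(t_2)g(s_1)g(s_2)\,1\{2\le N\le k+1\}.
$$
By (3), adding and subtracting the term $m=1$,
$$
E(S\mid\Lambda)=Le^{-L}\Big[\Delta^2-\tfrac12\big\{(L^2Q''+2LQ')F^2G^2+4LQ'FG\Delta+2Q\Delta^2\big\}\Big],
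$$
where $Q$ and its derivatives are evaluated at $L$. Markov's inequality for polynomials of degree at most $k$ states that $\max|Q'|\le2k^2(b-a)^{-1}\max|Q|$ on $[a,b]$. Applying it twice, we get for $a\le L\le b$
$$
|E(S\mid\Lambda)-Le^{-L}\Delta^2|\le C_0Le^{-L}k^4\varrho^{-k}, \tag{9}
$$
with $C_0$ depending only on $b/a$. The bound on the coefficients gives
$$
ES^2\le4^k\sum_{m=2}^{k+1}m^4\,m!\,b^ma^{2-2m}. \tag{10}
$$

*Theorem 4.* Take $k=\lfloor(1-\eta)\log n/\log\log n\rfloor$. By (10), $ES^2/n\le C^kk!/n=n^{-\eta+o(1)}$, which is $o(\varrho^{-2k})$. With $r_n=Ck^4\varrho^{-k}$, it follows from (9) that
$$
|\bar S-E(Le^{-L}\Delta^2)|\le r_n
$$
with probability at least $.99$, uniformly on $\mathcal C_{a,b}$. Since $\beta^2\le E\Delta^2$, Lemma 3(b) applies with $\hat\beta=\{e^b(\bar S_++r_n)/a\}^{1/2}$. On $\mathcal S_{a,b}$ the interval has length at most $Ck^2\varrho^{-k/2}$ with probability at least $.99$. Let $\eta\downarrow0$.

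*Theorem 5.* Take $k=\lceil\lambda\rceil$. Here $\varrho=3+2\sqrt2>e$, so the right side of (9) is $o(\lambda e^{-2\lambda})$. Under the alternative, $E(Le^{-L}\Delta^2)\ge\epsilon\lambda e^{-2\lambda}$. In (10) we have $m!\le(3\lambda)^m$, so $ES^2\le e^{C\lambda}$.

Reject when $\bar S>\epsilon\lambda e^{-2\lambda}/2$. By Chebyshev's inequality, both errors tend to zero as $\lambda\to\infty$ if $n\ge e^{C'\lambda}$, for a large enough absolute constant $C'$. ∎

### S7 Proof of Proposition 1

Here $L=\lambda+\cos\theta$, $F=\eta\sin\theta/(2L)$ and $G=\pm F$, which gives the correlations.

The distribution of $Y$ is determined by the generating functional
$$
E\prod_j x(t_j)\prod_j y(s_j)=E\exp\Big(\iint\Lambda\,x\otimes y-L\Big),\qquad0\le x,y\le1 .
$$
Put $x_0=\int x$, $x_1=\eta\int fx$, $y_0=\int y$ and $y_1=\eta\int gy$. Then
$$
\iint\Lambda_\pm\,x\otimes y=\lambda x_0y_0+(x_0y_0\mp x_1y_1)\cos\theta+(x_1y_0\pm x_0y_1)\sin\theta .
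$$
The factor $e^{-L}$ cancels the density of $\theta$ up to a constant, leaving an integral against the uniform measure on the circle. That integral depends on the coefficients of $\cos\theta$ and $\sin\theta$ only through the sum of their squares. For either sign, this sum is $(x_0^2+x_1^2)(y_0^2+y_1^2)$. ∎
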